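# IMAGE DENOISING: A SHORT PROOF OF THE POINTWISE ORACLE BOUND

Claude

*Autonomous unpublished manuscript*

Polzehl and Spokoiny [(2003) *Ann. Statist.* **31** 30–57] studied the estimator that averages a noisy piecewise constant image over the largest window passing a family of homogeneity tests. We give a short proof of their oracle bound, for Gaussian errors of known variance and under their conditions on the thresholds. It rests on one observation: with high probability, the average over an accepted window is close to the true mean on all of its test windows, and two Gaussian tails per window suffice to show this. The printed theorem omits three assumptions that its proof uses, concerning ties, test windows that meet several regions, and the thresholds of windows that should be rejected. It is false if any one of them is dropped. With them, it is a special case of the theorem proved here. For a richer family of windows than the original one, we also deduce a bound near a smooth edge of sufficient contrast, without using continued fractions.

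*AMS 2000 subject classifications.* Primary 62G07; secondary 62H35.

*Key words and phrases.* Pointwise adaptation, oracle inequality, averaging window, edge estimation.

**1. Introduction.** Local averaging removes noise from an image, but blurs it wherever the averaging window crosses an edge. A remedy is to let the data choose the window at each point. One then wants to know that this choice is nearly as good as that of an oracle who knows the regions of the image.

For nested windows such results go back to Lepski (1990). Their proofs are short because the selected window can be compared directly with the ideal one; see, for example, Juditsky and Nemirovski (2009), Section 3.3. Near an edge the windows must vary in shape, and the selected window may share only a few points with the ideal one. Spokoiny (1998) treated non-nested intervals, and Goldenshluger and Lepski (2008) treated general families of kernels by a different selection rule.

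Polzehl and Spokoiny (2003), cited below as PS, considered arbitrary families of windows. Their main result, Theorem 3.1 there, is an oracle bound for the largest accepted window. Its proof, the only one we know, has three lemmas: a homogeneous window is accepted, a window containing two grey levels is rejected, and an accepted window with a large homogeneous part is accurate. The probability of error is then bounded separately over two classes of windows.

We keep the first lemma, which is a union bound, and replace the rest by one inequality. We work in the model

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n, \tag{1.1}$$

with an arbitrary fixed design in the unit cube and independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma$ is known. The image is called piecewise constant if $f=a_m$ on $A_m$ for some partition $A_1,\dots,A_M$ of the cube.

The idea is as follows. Around the true mean of $f$ on each test window, draw an interval whose length matches the noise in that window. These intervals are not random, so their intersection is determined by two endpoints that are fixed in advance. An accepted average can leave the intersection only if one of two fixed Gaussian variables is large. This holds for every $f$, and what remains of the proof is deterministic. If two of the intervals are disjoint, the window cannot have been accepted. If one of them is short and centered at the target, the estimate is accurate.

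The ingredients have precedents. The triangle inequality that we use is the one in Lemma 7.3 of PS, where it is applied to a single homogeneous test window. Intersections of intervals underlie the rules of Goldenshluger and Nemirovski (1997) and Katkovnik (1999), in which the intervals are random and define the estimator. Controlling a multiple test through one well-chosen component is standard in power calculations; see Baraud, Huet and Laurent (2003). Chatterjee, Goswami and Mukherjee (2024) also pass from tests on subintervals to the true signal, using a noise bound that is uniform over all tests. The threshold conditions of PS do not supply such a bound, and our argument does not need one.

Section 2 recalls the procedure. Section 3 states the theorem and explains three corrections that the printed version requires. Section 4 gives an application to edges, and Section 5 contains closing remarks. The proofs are in Section 6; the proof of the main theorem is all of Section 6.1 and uses no result from PS.

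**2. Estimation procedure.** Fix the point of estimation $x^0$. We identify a window $V$ with the nonempty set of design points in it, write $N_V$ for their number, and put

$$\hat f_V=\frac1{N_V}\sum_{X_i\in V}Y_i,\qquad f_V=\frac1{N_V}\sum_{X_i\in V}f(X_i).$$

Let $\mathcal U$ be a family of candidate windows. Each $U\in\mathcal U$ comes with a threshold $t_U>0$ and a family $\mathcal V(U)$ of test windows $V\subseteq U$. The window $U$ is *accepted* if

$$|\hat f_V-\hat f_U|\le t_U\,\sigma_{U,V}\qquad\text{for all }V\in\mathcal V(U), \tag{2.1}$$

where $\sigma_{U,V}^2=\sigma^2(N_V^{-1}-N_U^{-1})$ is the variance of $\hat f_V-\hat f_U$. Since (2.1) always holds for $V=U$, we include $U$ in $\mathcal V(U)$ without changing the procedure. Let $C_U$ be the number of proper test windows $V\ne U$.

The selected window $\widehat U$ is an accepted window with the largest number of points, ties being resolved in any way. The estimate is $\hat f(x^0)=\hat f_{\widehat U}$, and it is arbitrary if no window is accepted. As in PS, the thresholds satisfy, for a given $\alpha>0$,

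$$C_Ue^{-t_U^2/2}\le\alpha\qquad\text{for all }U\in\mathcal U, \tag{2.2}$$

$$\sum_{U\in\mathcal U}e^{-t_U^2/2}\le\alpha. \tag{2.3}$$

**3. The "oracle" bound.** Let $A$ be a set on which $f$ equals $f(x^0)$, and let $U^*\in\mathcal U$ be an "ideal" window, that is, $U^*\subseteq A$. Call $U\in\mathcal U$ a *rival* if $N_U\ge N_{U^*}$. Let $\mathcal U'$ be a class of rivals, called *bad*, and set

$$t^*=\max_{U\notin\mathcal U'}t_U .$$

We impose the following conditions for some $K>0$ and $\nu>0$. The first two keep their labels from PS, and the third is a contrast condition.

(U.2) Every bad $U$ has a test window $V\subseteq U\cap U^*$ with $N_V\ge K$.

(U.3) Every rival $U\notin\mathcal U'$ has a test window $V\subseteq A$ with $N_V\ge\nu N_{U^*}$.

(C) Every bad $U$ has a test window $V'$ with $N_{V'}\ge K$ and $|f_{V'}-f(x^0)|\ge4\sigma t_UK^{-1/2}$.

THEOREM 3.1. *Under* (1.1), (2.2), (2.3), (U.2), (U.3) *and* (C),

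$$\mathbf P_f\big(|\hat f(x^0)-f(x^0)|>2\sigma(\nu N_{U^*})^{-1/2}t^*\big)\le2\alpha. \tag{3.1}$$

DISCUSSION. The theorem printed in PS asserts (3.1), with $3\alpha$ on the right, in the following setting. The image is piecewise constant, $x^0\in A=A_m$, and every candidate contains $x^0$. Only windows with $N_U>N_{U^*}$ count as rivals, and the property in (U.2) is required of all of them. A rival is bad if it has a test window $V'\subseteq U\setminus A$ with $N_{V'}\ge K$. Condition (U.3) is assumed, and in place of (C) one has

$$|a_m-a_{m'}|\ge6\sigma t^*K^{-1/2}\qquad\text{for all }m'\ne m. \tag{3.2}$$

The proof in PS relies on three further assumptions.

(T1) *Windows with $N_U=N_{U^*}$ also count as rivals.* That proof obtains only $N_{\widehat U}\ge N_{U^*}$ and applies the conditions in this form.

(T2) *The window $V'$ can be taken inside a single region.* Lemma 7.2 of PS requires $f$ to be constant on it. This is automatic when $M=2$.

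(T3) *Bad windows satisfy $t_U\le\frac32t^*$.* This is what makes (3.2) imply condition (7.2) of PS. It is automatic if the thresholds are equal, or if $t^*$ is read as the maximum over all windows.

Under (T2) and (T3), inequality (3.2) gives $|f_{V'}-f(x^0)|\ge6\sigma t^*K^{-1/2}\ge4\sigma t_UK^{-1/2}$, which is (C). Hence we recover the original result.

COROLLARY 3.1. *Theorem* 3.1 *of PS holds under* (T1)–(T3), *with $2\alpha$ in place of $3\alpha$.*

The constants $4$ and $2\alpha$ could also be extracted from the original lemmas; the gain here is in the proof. The next example shows that the printed statement cannot be proved as it stands, and that none of (T1)–(T3) can simply be omitted.

EXAMPLE 3.1. Take $\sigma=1$, $\alpha=0.05$, $K=2$ and $\nu=1$. Let $f$ equal $-18$, $0$ and $18$ on three consecutive intervals, the middle one being $A$. Let $N$ be a large multiple of $18$, and let $\mathcal U=\{U^*,U\}$ with $U^*\subseteq A$, $N_{U^*}=N$ and $t_{U^*}=3$. Choose the design so that the points of $U$ at level $18$ outnumber those at level $-18$ by $N_U/18$. Then $f_U=1$.

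Let $V_1\subseteq U\cap U^*$ consist of $x^0$ and one more design point, and let it be the only proper test window of $U^*$. Consider three cases.

(a) $N_U=N$ and $t_U=3$. The only proper test window of $U$ is $V_1$, and ties are resolved in favor of $U$.

(b) $N_U=2N$ and $t_U=3$. The proper test windows of $U$ are $V_1$ and a set $V_2$ with one point at level $18$ and one at level $-18$.

(c) As in (b), except that $t_U=30$ and both points of $V_2$ are at level $18$.

In each case $t^*=3$ and all printed hypotheses hold. Indeed, $2e^{-9/2}<\alpha$ and $18\ge18/\sqrt2$. In (a) no window is larger than $U^*$, while in (b) and (c) the window $U$ is bad and has the test window $V_1$. The three cases violate only (T1), (T2) and (T3), respectively.

As $N\to\infty$, we have $\hat f_U\to1$ in probability, and $(\hat f_{V_j}-\hat f_U)/\sigma_{U,V_j}$ converges in law to $\mathcal N(\sqrt2(f_{V_j}-1),1)$. The absolute value of this mean is always below $t_U-1.5$. So $U$ is selected with limiting probability at least $1-4\{1-\Phi(1.5)\}>0.7$, where $\Phi$ is the standard normal distribution function. The error is then close to $1$. The printed theorem would allow an error above $6N^{-1/2}$ with probability at most $0.15$.

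**4. Two-dimensional images with gridded design.** This section is an application and is not needed for Theorem 3.1. Let the design be a square grid of step $\delta=n^{-1/2}$, let $x^0$ be a design point, and let $Q_r$ be the set of design points with $\|x-x^0\|_\infty\le r\delta$. Fix an integer $D$.

The candidates are the sets $Q_r\cap H$, where $r\in\{1,\dots,D\}$ and $H$ is a closed half-plane containing $x^0$. The test windows of $U$ are the nonempty sets $U\cap Q_r\cap H$, where now $H$ is any half-plane. The sizes of these families are bounded by a polynomial in $D$, so (2.2) and (2.3) can be met by a common threshold $t$ of order $\sqrt{\log(D/\alpha)}$.

This construction is a richer variant of the one in Section 4.1 of PS, which is related to the wedgelets of Donoho (1999). In the original family every test window contains $x^0$, so none lies outside $A$. We make no claim about that family.

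THEOREM 4.1. *Use the windows above, with a common threshold $t$ satisfying* (2.2) *and* (2.3). *Let $1\le K<d\le D$ be integers such that $Q_d$ is a full square of $(2d+1)^2$ points. Suppose that on $Q_d$ the image equals $a$ where $x_2\le g(x_1)$ and $a'$ elsewhere, and that for some $\gamma\in(1,2]$ and $P>0$,*

$$|g'(x_1^0)|\le1,\qquad|g'(u)-g'(v)|\le P|u-v|^{\gamma-1}\quad\text{for all }u,v.$$

*Put $\eta=P(d\delta)^\gamma$. If*

$$2\eta\le\delta,\qquad g(x_1^0)-x_2^0\ge\eta+K\delta/d,\qquad|a-a'|\ge4\sigma tK^{-1/2},$$

*then $\mathbf P_f\big(|\hat f(x^0)-f(x^0)|>2\sigma t/d\big)\le2\alpha$.*

DISCUSSION. Suppose, as in PS, that $d=n^{(\gamma-1)/(2\gamma+2)}(4K/P)^{1/(\gamma+1)}$ is an integer. Then

$$\eta=4K\delta/d=P^{1/(\gamma+1)}(4K/n)^{\gamma/(\gamma+1)}.$$

The first condition becomes $d\ge8K$, and the second asks for a distance of at least $\frac54\eta$ from the edge. Theorem 4.2 of PS has the same form, with distance $2\eta$. Its proof, like the analysis of Hall and Raimondo (1998), uses continued fractions. Here Dirichlet's classical pigeonhole argument is enough.

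**5. Conclusions and outlook.** The probabilistic part of the proof, apart from the acceptance of $U^*$, is contained in Lemma 6.1 below. That lemma involves neither the regions of the image nor the constants $K$ and $\nu$.

*Non-Gaussian errors.* Normality enters only through tail bounds for weighted sums of the errors. Suppose the errors are independent with $\mathbf Ee^{s\xi_i}\le e^{s^2\sigma^2/2}$ for all real $s$. Each one-sided tail is then at most $e^{-t^2/2}$, and the same proof gives (3.1) with $4\alpha$ on the right.

*Inhomogeneous test windows.* Condition (C) concerns only the mean of $f$ over a test window. It may therefore be useful for families whose test windows cross the edges.

**6. Proofs.** We use the bound $1-\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$. It follows by integrating $e^{-(t+u)^2/2}\le e^{-t^2/2}e^{-u^2/2}$ over $u\ge0$.

6.1. *Proof of Theorem* 3.1.

LEMMA 6.1. *For any $f$ and any $U\in\mathcal U$, with probability at least $1-e^{-t_U^2/2}$, either $U$ is not accepted or*

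$$|\hat f_U-f_V|<2\sigma t_UN_V^{-1/2}\qquad\text{for all }V\in\mathcal V(U). \tag{6.1}$$

PROOF. Put $r_V=\sigma t_UN_V^{-1/2}$, and let $W$ minimize $f_V+2r_V$ over $V\in\mathcal V(U)$. This window does not depend on the data. Suppose that $U$ is accepted and that $\hat f_U\ge f_V+2r_V$ for some $V$. Then the same inequality holds for $W$. Since $t_U\sigma_{U,W}\le r_W$, the test (2.1) gives

$$\hat f_W\ge\hat f_U-r_W\ge f_W+r_W .$$

As $\hat f_W\sim\mathcal N(f_W,\sigma^2/N_W)$, this has probability at most $\frac12e^{-t_U^2/2}$. The inequality $\hat f_U\le f_V-2r_V$ is treated in the same way, using a maximizer of $f_V-2r_V$. □

Since $f$ is constant on $U^*$, each of its $C_{U^*}$ statistics $(\hat f_V-\hat f_{U^*})/\sigma_{U^*,V}$ is standard normal. By (2.2), $U^*$ is accepted with probability at least $1-\alpha$. By the lemma and (2.3), with probability at least $1-\alpha$ every accepted window satisfies (6.1). So with probability at least $1-2\alpha$, the selected window $\widehat U$ is a rival and satisfies (6.1). We argue on this event.

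If $\widehat U$ were bad, (6.1) for the windows $V$ of (U.2) and $V'$ of (C) would give

$$|f_{V'}-f(x^0)|=|f_{V'}-f_V|<4\sigma t_{\widehat U}K^{-1/2},$$

contrary to (C). Hence $\widehat U\notin\mathcal U'$ and $t_{\widehat U}\le t^*$. For the window $V$ of (U.3), inequality (6.1) now yields

$$|\hat f(x^0)-f(x^0)|=|\hat f_{\widehat U}-f_V|<2\sigma t^*(\nu N_{U^*})^{-1/2}. \qquad\square$$

6.2. *Proof of Theorem* 4.1. Move $x^0$ to the origin and measure all lengths in units of $\delta$. Put $z=g'(0)$, $h=g(0)$ and $\ell(x)=x_2-zx_1$. The assumptions become $\eta\le\frac12$ and $h-\eta\ge K/d$, and the Hölder condition gives $|g(x_1)-h-zx_1|\le\eta$ for $|x_1|\le d$. So on $Q_d$ we have $f=a$ where $\ell\le h-\eta$, and $f=a'$ where $\ell>h+\eta$. Take

$$A=U^*=\{x\in Q_d:\ell(x)\le h-\eta\}\in\mathcal U .$$

We first count the points of $U^*$. Place the numbers $jz$, $j=0,\dots,d$, on the circle $\mathbb R/\mathbb Z$. A uniformly placed closed arc of length $K/d$ covers on average $(d+1)K/d>K$ of them. Hence some such arc covers those with indices $j_0<\dots<j_K$. For each $i=1,\dots,K$ there is then an integer point $x$ with $x_1=j_i-j_0$ and $|\ell(x)|\le K/d$. Since $|x_2|\le d+K/d<d+1$, this point lies in $Q_d$, and both $x$ and $-x$ belong to $U^*$.

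Write $N=(2d+1)^2$. A closed half-plane containing the origin contains at least one point of every pair $\pm x$, and so at least $(N+1)/2$ points of $Q_d$. As $U^*$ contains both points of $K$ distinct pairs,

$$N_{U^*}\ge(N+1)/2+K .$$

Now let $U=Q_r\cap H$ be a rival and put $W=U\cap Q_d$. Then $N_W\ge(N+1)/2$, because $W=U$ if $r\le d$ and $W=Q_d\cap H$ otherwise. The sets

$$V=W\cap U^*,\qquad V'=W\cap\{\ell>h+\eta\}$$

are test windows of $U$ whenever they are nonempty, and $N_V\ge N_W+N_{U^*}-N>K$.

Declare $U$ bad if $N_{V'}\ge K$. Then (U.2) and (C) hold. If $U$ is not bad, note that the strip $h-\eta<\ell\le h+\eta$ contains at most one point in each of the $2d+1$ columns of $Q_d$. Therefore

$$N_V\ge(N+1)/2-(2d+1)-K=2d^2-K\ge d^2 .$$

This is (U.3) with $\nu N_{U^*}=d^2$, and Theorem 3.1 gives the assertion. □
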